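\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed,algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cl}{\mathcal{C}}

\begin{document}
\begin{frontmatter}
\title{Precomputing the Number of Breakpoints to Within One in Piecewise
Linearization for First-Order Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Before a first-order loss function is linearized, one would like to know how
many breakpoints an error $\epsilon$ will cost. On an interval of width $W$,
Takazawa (2023) proved upper bounds of about $\frac12\sqrt{W/\epsilon}$ for
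continuous distributions and $\sqrt{W/\epsilon}$ for discrete ones. The
experiments in that work suggested the smaller value $\sqrt{W/(8\epsilon)}$.

We show that, for every log-concave density $p$ and every $\epsilon>0$, the
minimum number of breakpoints lies between $L-(\sqrt2-1)$ and $\lceil L\rceil$,
where $L=\int\sqrt{p}/\sqrt{8\epsilon}\le\sqrt{W/(8\epsilon)}$. Both bounds are
sharp, and an explicit partition achieves the upper one. The result extends to
many heavy-tailed densities, and the experimental value is an upper bound, up
to an additive constant, for all unimodal densities. Without assumptions on the
shape, we determine the worst-case number exactly, which lowers the discrete
coefficient from $1$ to $1/\sqrt2$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Many stochastic optimization models contain the function
\[
  f_X(s)=\E[\min(s,X)],
\]
where $s$ is a decision variable and $X$ is a random variable. If $X$ is a
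demand and $s$ a stock level, then $f_X(s)$ gives the expected sales, and the
expected shortage and leftover are $\E[X]-f_X(s)$ and $s-f_X(s)$. To use these
first-order loss functions in a mixed-integer linear program, one replaces $f_X$
by a piecewise linear function. Each breakpoint enlarges the program, so it is
useful to know beforehand how many a given accuracy requires.

\citet{takazawa} studied this question for the method of \citet{rossi}, which
divides an interval $(a,b]$ into cells and puts one breakpoint in each. Let $N$
be the least number of cells giving error at most $\epsilon$, and let $W=b-a$
and $P=\Pr(a<X\le b)$. Theorems 4.3 and 4.4 of \citet{takazawa} give
\begin{equation}\label{eq:old}
  N\le\frac{1+P}{4}\sqrt{\frac W\epsilon}+1\quad(X\text{ continuous}),\qquad
  N\le\frac{1+P}{2}\sqrt{\frac W\epsilon}+1\quad(X\text{ discrete}).
\end{equation}
For $P=1$, the lower bounds given there are smaller by a factor $\sqrt2$. The
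same paper recommends $\sqrt{W/(8\epsilon)}$ as a practical estimate of $N$, but
for that many cells it proves only the error $2\epsilon$.

The aim of this study is to replace \eqref{eq:old} by bounds with matching lower
bounds. Put $K=\sqrt{PW/\epsilon}$ and, if $X$ has a density $p$, put
$L=\int_a^b\sqrt p\,/\sqrt{8\epsilon}$. The Cauchy--Schwarz inequality gives
$L\le K/\sqrt8$. Our results, each valid for every $\epsilon>0$, are as follows.
\begin{enumerate}
\item If $p^{-2/3}$ is convex, an explicit partition shows that
$N\le\lceil L\rceil$. If $p^{-1/3}$ is convex, then
\[
  \lceil L\rceil-1\le N\le\lceil L\rceil,
\]
and the lower bound holds for all piecewise linear overestimators. If $p$ is
log-concave, the lower bound improves to the sharp $N\ge L-(\sqrt2-1)$
(Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:any}). The condition on
$p^{-1/3}$ holds for all ten continuous test instances of \citet{takazawa}.
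\item If $p$ consists of $k$ monotone pieces, then
$N\le\lceil K/\sqrt8+k/4\rceil$. A similar bound holds for integer-valued $X$
(Theorem~\ref{thm:monotone}).
\item For given $P$, $W$ and $\epsilon$, the largest value of $N$ is exactly
$\lceil K/2\rceil$ over continuous distributions, and exactly
$\max\{1,\lceil K/\sqrt2+1-\sqrt2\rceil\}$ over discrete or arbitrary ones
(Theorems~\ref{thm:free}, \ref{thm:lowdisc} and~\ref{thm:lowcont}).
\end{enumerate}

We group earlier work by the quantity it fixes. With the number of breakpoints
fixed, \citet{rossi} compute optimal partitions for the normal distribution
numerically. \citet{liu} bound the optimal error for a convex function through
the maximum and minimum of its second derivative. For $f_X$ these are the
extreme values of $p$, which may be far apart. \citet{rote} proves that several
Sandwich algorithms have error $O(n^{-2})$ after $n$ evaluations.

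With the error fixed, \citet{rebennack} and \citet{codsi} compute
approximations with the fewest pieces, and \citet{duguet} compute lower bounds
for multivariate instances. These methods obtain the count by solving the
instance. Among bounds known in advance, \citet{burkard} show that about
$\sqrt{9/8}\,K$ Sandwich iterations suffice, so the use of the product $PW$ is
not new. The quantity $L$ is also classical. It gives the asymptotic number of
pieces as $\epsilon\to0$; see \citet{frenzen} for smooth functions, and
\citet{fejes} and \citet{mcclure} for convex curves. Our partition follows the
associated equidistribution rule \citep{deboor}. What we add is that, under a
convexity condition on $p$, this rule always meets the tolerance and wastes at
most one breakpoint.

There is also a connection with information theory. \citet{madiman} prove sharp
inequalities between moments and R\'enyi entropies for symmetric log-concave
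densities. For the first moment and order $1/2$, their result is the symmetric
log-concave case of Theorem~\ref{thm:cell} below. The restriction of a density
to a cell is rarely symmetric, and we use a different argument.

\section{Research Setting and Outline}

\subsection{Scope and Setting}
We adopt the setting of \citet{takazawa}.

\begin{mdframed}
\begin{description}
\item[Input:] an integrable random variable $X$, an interval $(a,b]$ with
$P>0$, and a tolerance $\epsilon>0$.
\item[Task:] choose $a=b_0<\dots<b_n=b$, which defines the cells
$I_j=(b_{j-1},b_j]$. Form $\tilde X$ by replacing $X$ with its conditional mean
on each of $(-\infty,a]$, $I_1,\dots,I_n$, $(b,\infty)$.
\item[Evaluation:] the error
$e_{X,\tilde X}=\sup_{s\in(a,b]}|f_{\tilde X}(s)-f_X(s)|$ and the number $n$.
The least $n$ for which $e_{X,\tilde X}\le\epsilon$ is possible is denoted by
$N$.
\end{description}
\end{mdframed}
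The function $f_{\tilde X}$ is piecewise linear, and its breakpoints in $(a,b]$
are the conditional means of the cells. A cell of probability zero can be merged
with a neighbor, so a partition with $N$ cells and error at most $\epsilon$ has
no such cell. Algorithm $B_{\text{exact}}$ of \citet[Theorem 4.2]{takazawa}
returns a minimum partition, so our bounds on $N$ also describe its output.

\subsection{Structure of the Paper}
Section~\ref{sec:error} estimates the error on one cell and on one linear
segment. Sections~\ref{sec:upper} and~\ref{sec:lower} derive the upper and lower
bounds on $N$. Section~\ref{sec:num} compares them with published computations,
and Section~\ref{sec:concl} concludes.

\subsection{Notation and Assumptions}
Let $\nu(E)=\Pr(X\in E\cap(a,b])$. For an interval $I$ of any type, let $|I|$ be
its length. If $\nu(I)>0$, let $\mu_I=\nu(I)^{-1}\int_Ix\,d\nu$ and
\begin{equation}\label{eq:delta}
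  \Delta(I)=\int_I(\mu_I-x)^+\,d\nu(x)=\int_I(x-\mu_I)^+\,d\nu(x).
\end{equation}
If $\nu(I)=0$, let $\Delta(I)=0$. We call $X$ continuous if it has no atoms.
When $X$ has a density $p$, we write
\[
  t(x)=\int_a^x\sqrt{p(y)}\,dy,\qquad T=t(b),\qquad L=\frac{T}{\sqrt{8\epsilon}}.
\]
The following classes are those of \citet{borell}.

\begin{definition}
Suppose that $J=\{x\in(a,b):p(x)>0\}$ is an open interval. We write
$p\in\Cl_0$ if $\log p$ is concave on $J$. For $\kappa>0$, we write
$p\in\Cl_\kappa$ if $p^{-\kappa}$ is convex on $J$.
\end{definition}

An increasing convex function of a convex function is convex, so
$\Cl_\kappa\subseteq\Cl_{\kappa'}$ for $\kappa\le\kappa'$. The class $\Cl_0$
contains the normal, exponential, uniform and logistic densities, as well as
the gamma and beta densities with shape parameters at least $1$. Student's
density with $d$ degrees of freedom belongs to $\Cl_{1/(d+1)}$, because
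$\sqrt{1+x^2/d}$ is convex. The lognormal density with parameters $\mu,\sigma$
belongs to $\Cl_{\sigma^2/4}$, because
$x^2(p^{-\kappa})''=p^{-\kappa}(u^2-u+\kappa/\sigma^2)$ with
$u=\kappa(1+(\log x-\mu)/\sigma^2)$.

Statements involving $W$ or $K$ assume that $a$ and $b$ are finite. In the
others, $a=-\infty$ and $b=\infty$ are allowed, provided that $T<\infty$.

\section{Analysis of Approximation Error}\label{sec:error}

\subsection{Error of a Partition}
The next lemma is essentially contained in \citet[Section 3 and
Appendix]{takazawa}. The appendix gives a short proof of the form used here.

\begin{lemma}\label{lem:basic}
We have $f_{\tilde X}\ge f_X$ on $(a,b]$ and
$e_{X,\tilde X}=\max_j\Delta(I_j)$. For intervals
$I\subseteq I'\subseteq[a,b]$,
\begin{equation}\label{eq:cont}
  0\le\Delta(I')-\Delta(I)\le W\,\nu(I'\setminus I).
\end{equation}
\end{lemma}

The bounds \eqref{eq:old} rest on the estimate $\Delta(I)\le\nu(I)|I|/4$. Our
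first theorem improves it by a factor of at least two in $\Cl_{2/3}$. The second
limits how far a single linear segment can reach. Both are proved in the next
subsection.

\begin{theorem}\label{thm:cell}
If $p\in\Cl_{2/3}$, then every interval $I\subseteq(a,b]$ with $\nu(I)>0$
satisfies
\begin{equation}\label{eq:cell}
  \Delta(I)\le\frac18\Bigl(\int_I\sqrt p\Bigr)^2\le\frac{\nu(I)\,|I|}{8}.
\end{equation}
Conversely, if $p$ is positive and twice continuously differentiable on $(a,b)$
and the first inequality holds for all $I$, then $p\in\Cl_{2/3}$.
\end{theorem}

\begin{theorem}\label{thm:segment}
Let $p\in\Cl_{1/3}$. If an affine function $\Lambda$ satisfies
$0\le\Lambda-f_X\le\epsilon$ on an interval $I\subseteq(a,b]$, then
$\int_I\sqrt p\le\sqrt{8\epsilon}$.
\end{theorem}

\subsection{Proof of Theorems \ref{thm:cell} and \ref{thm:segment}: A Comparison
Lemma}
Let $p$ be positive and continuous on $J$. Then $t$ is an increasing $C^1$
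diffeomorphism from $J$ onto $(0,T)$. Define $r$ on $(0,T)$ by
$r(t(x))=\sqrt{p(x)}$, so that
\begin{equation}\label{eq:change}
  dx=\frac{dt}{r(t)},\qquad p(x)\,dx=r(t)\,dt.
\end{equation}

\begin{lemma}\label{lem:transfer}
Let $p\in\Cl_\kappa$. Then $r^{1-2\kappa}$ is concave on $(0,T)$ if
$\kappa<1/2$, and convex if $\kappa>1/2$.
\end{lemma}
\begin{proof}
On $J$, the density is a smooth function of a convex function. It is therefore
continuous and has a finite right derivative $p'$ everywhere. The function
$p^{-\kappa-1}p'$ equals $-(p^{-\kappa})'/\kappa$, or $(\log p)'$ if $\kappa=0$,
and so is nonincreasing. By \eqref{eq:change}, the right derivative of
$r^{1-2\kappa}$ at $t(x)$ is
\begin{equation}\label{eq:deriv}
  p^{-1/2}\bigl(p^{1/2-\kappa}\bigr)'
  =\bigl(\tfrac12-\kappa\bigr)\,p^{-\kappa-1}p'.
\end{equation}
A continuous function with a nonincreasing right derivative is concave, and one
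with a nondecreasing right derivative is convex.
\end{proof}

In particular, $r^{-1/3}$ is convex for $p\in\Cl_{2/3}$, and $r^{1/3}$ is
concave for $p\in\Cl_{1/3}$. The following lemma handles both cases.

\begin{lemma}\label{lem:compare}
Let $R,S>0$ and $g:(-S,R)\to(0,\infty)$, and put
\[
  U_+=\iint_{0<u<v<R}\Bigl(\frac{g(u)}{g(v)}\Bigr)^3du\,dv,\qquad
  U_-=\iint_{0<u<v<S}\Bigl(\frac{g(-u)}{g(-v)}\Bigr)^3du\,dv.
\]
\begin{enumerate}
\item[(i)] If $g$ is convex, then $\min(U_+,U_-)\le(R+S)^2/8$.
\item[(ii)] If $g$ is concave, then $\max(U_+,U_-)\ge(R+S)^2/8$. The inequality
is strict if $g$ is strictly concave.
\end{enumerate}
\end{lemma}
\begin{proof}
Scale $g$ so that $g(0)=1$. Put $\eta=1/S-1/R$ and $h(u)=1+\eta u$. Since
$h(R)=R/S$, the function $h$ is positive on $[0,R]$. For $\eta\ne0$,
\begin{align}
  \iint_{0<u<v<R}\Bigl(\frac{h(u)}{h(v)}\Bigr)^3du\,dv
  &=\frac1{4\eta}\int_0^R\bigl(h(v)-h(v)^{-3}\bigr)\,dv\notag\\
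  &=\frac1{8\eta^2}\Bigl(\frac RS-\frac SR\Bigr)^2=\frac{(R+S)^2}{8}.
  \label{eq:model}
\end{align}
For $\eta=0$ the integral is $R^2/2$, which again equals $(R+S)^2/8$.

Let $1+\gamma u$ be a supporting line of $g$ at $0$. The reflection
$u\mapsto-u$ exchanges $R$ with $S$ and $U_+$ with $U_-$, and it changes the
signs of $\gamma$ and $\eta$. We may therefore assume $\gamma\ge\eta$ in (i) and
$\gamma\le\eta$ in (ii). Fix $v\in(0,R)$ and let $c=g(v)/h(v)$.

In (i), $g(v)\ge1+\gamma v\ge h(v)$, so $c\ge1$. The convex function $g-ch$ is
nonpositive at $0$ and vanishes at $v$, so it is nonpositive on $(0,v)$. Hence
$g(u)/g(v)\le h(u)/h(v)$ for $0<u<v$, and \eqref{eq:model} gives
$U_+\le(R+S)^2/8$.

In (ii), $g(v)\le1+\gamma v\le h(v)$, so $c\le1$. The concave function $g-ch$ is
nonnegative at $0$ and vanishes at $v$. Hence $g(u)/g(v)\ge h(u)/h(v)$ for
$0<u<v$, strictly if $g$ is strictly concave. The claim again follows from
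\eqref{eq:model}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cell}]
We may assume that $I=(y,y')\subseteq J$. Write $\mu=\mu_I$, and put
\[
  S=t(\mu)-t(y),\qquad R=t(y')-t(\mu),\qquad g(u)=r(t(\mu)+u)^{-1/3}.
\]
By \eqref{eq:delta} and \eqref{eq:change},
\[
  \Delta(I)=\iint_{\mu<x<x'<y'}p(x')\,dx\,dx'
  =\iint_{0<u<v<R}\frac{r(t(\mu)+v)}{r(t(\mu)+u)}\,du\,dv=U_+.
\]
The other integral in \eqref{eq:delta} gives $\Delta(I)=U_-$ in the same way.
Since $g$ is convex and $R+S=\int_I\sqrt p$, Lemma~\ref{lem:compare}(i) yields
the first inequality in \eqref{eq:cell}. The second is the Cauchy--Schwarz
inequality.

For the converse, suppose that $p\notin\Cl_{2/3}$. Then $(p^{-2/3})''<0$ on some
interval $I$. For $\kappa=2/3$, expression \eqref{eq:deriv} equals
$\frac14(p^{-2/3})'$, so the function $g$ associated with $I$ is strictly
concave. Lemma~\ref{lem:compare}(ii) gives
$\Delta(I)>\frac18(\int_I\sqrt p)^2$.
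\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:segment}]
It suffices to bound $t(z')-t(z)$ for $z<z'$ in $I\cap J$. On $J$ we have
$f_X'(s)=\Pr(X>s)$ and $f_X''=-p$. Let $C$ be the affine function that agrees
with $f_X$ at $z$ and $z'$. The affine function $\Lambda-C$ is at most
$\epsilon$ at both points, so $f_X-C\le\Lambda-C\le\epsilon$ on $[z,z']$.

Choose $y\in(z,z')$ at which the tangent to $f_X$ is parallel to $C$, and put
$G=f_X(y)-C(y)\le\epsilon$. This tangent exceeds $f_X$ by $G$ at both $z$ and
$z'$. Taylor's formula therefore gives
\[
  G=\iint_{y<x<x'<z'}p(x)\,dx\,dx'=\iint_{z<x'<x<y}p(x)\,dx\,dx'.
\]
Put $S=t(y)-t(z)$, $R=t(z')-t(y)$ and $g(u)=r(t(y)+u)^{1/3}$. By
\eqref{eq:change}, the two integrals are $U_+$ and $U_-$. Since $g$ is concave,
Lemma~\ref{lem:compare}(ii) gives $(t(z')-t(z))^2\le8G\le8\epsilon$.
\end{proof}

\subsection{Error for General Densities}
For other densities we measure the departure from uniformity. Put
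\begin{equation}\label{eq:tau}
  \lambda=\frac PW,\qquad d\tau=(\lambda+p)\,dx,\qquad
  \theta=\frac{p}{\lambda+p}\in[0,1],
\end{equation}
with $\theta=1$ where $p=\infty$. Then $\tau((a,b))=2P$.

\begin{lemma}\label{lem:osc}
Let $H=(u,v)\subseteq(a,b)$ and $\delta=\sup_H\theta-\inf_H\theta$. If one of
$A=\int_H(v-x)p(x)\,dx$ and $A'=\int_H(x-u)p(x)\,dx$ is at least $\epsilon$,
then
\[
  \tau(H)\ge\sqrt{8\lambda\epsilon}\,(1-\delta/2),
\]
with strict inequality if $\delta>0$.
\end{lemma}
\begin{proof}
Let $c=\tau(H)=\lambda|H|+\nu(H)$. Then
$\lambda(A+A')=\lambda|H|\,\nu(H)\le c^2/4$. Since $p\,dx=\theta\,d\tau$ and
$\lambda\,dx=(1-\theta)\,d\tau$,
\[
  \lambda(A-A')=\iint_{u<x<y<v}
  \bigl[\theta(x)(1-\theta(y))-\theta(y)(1-\theta(x))\bigr]\,d\tau(x)\,d\tau(y)
  =\int_H\theta w\,d\tau,
\]
where $w(x)=c-2\tau((u,x))$. We have $\int_Hw\,d\tau=0$ and
$\int_H|w|\,d\tau=c^2/2$. On $H$, the function $\theta$ is within $\delta/2$ of
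a constant, so $\lambda|A-A'|\le\delta c^2/4$. It follows that
\[
  8\lambda\epsilon\le8\lambda\max(A,A')\le(1+\delta)c^2.
\]
Finally, $(1+\delta)^{-1/2}\ge1-\delta/2$, with equality only for $\delta=0$.
\end{proof}

\section{Partition Algorithms and Upper Bounds}\label{sec:upper}

Table~\ref{tab:bounds} lists the main bounds of this section together with the
tightness results of Section~\ref{sec:lower}.

\begin{table}[htb]
\centering\small
\begin{tabular}{lll}
\toprule
distribution & upper bound on $N$ & tightness\\
\midrule
$p\in\Cl_{2/3}$ & $\lceil L\rceil$ & within one for every $p\in\Cl_{1/3}$\\
$k$ monotone pieces & $\lceil K/\sqrt8+k/4\rceil$ & coefficient of $K$ optimal\\
continuous & $\lceil K/2\rceil$ & attained for all $P,W,\epsilon$\\
discrete or arbitrary & $\max\{1,\lceil K/\sqrt2+1-\sqrt2\rceil\}$
  & attained for all $P,W,\epsilon$\\
\bottomrule
\end{tabular}
\caption{Summary of the Bounds}\label{tab:bounds}
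\end{table}

\subsection{An Explicit Partition}
Algorithm~\ref{alg} gives each cell the same share of $\int\sqrt p$. It fixes
the number of cells first and never evaluates the error.

\begin{algorithm}[H]
\caption{Square-Root Partition}\label{alg}
\begin{algorithmic}[1]
\REQUIRE density $p$, interval $(a,b]$, tolerance $\epsilon>0$
\STATE $T\leftarrow\int_a^b\sqrt p$, \quad
  $n\leftarrow\lceil T/\sqrt{8\epsilon}\rceil$
\STATE $b_0\leftarrow a$, \quad $b_n\leftarrow b$
\STATE for $j=1,\dots,n-1$, let $b_j$ solve $t(b_j)=jT/n$
\RETURN the cells $I_j=(b_{j-1},b_j]$, $j=1,\dots,n$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
If $p\in\Cl_{2/3}$, the output of Algorithm~\ref{alg} has error at most
$T^2/(8n^2)\le\epsilon$. Hence $N\le\lceil L\rceil$. On a bounded interval this
gives
\[
  N\le\Bigl\lceil\frac1{2\sqrt2}\sqrt{\frac{PW}{\epsilon}}\Bigr\rceil.
\]
\end{theorem}
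\begin{proof}
Each cell has $\int_{I_j}\sqrt p=T/n$. Apply Theorem~\ref{thm:cell} and
Lemma~\ref{lem:basic}. The last claim follows from $T^2\le PW$.
\end{proof}

Algorithm $B_{1/8}$ of \citet{takazawa} produces, for continuous $X$, cells with
$\nu(I)|I|\le8\epsilon$. Theorem 4.1 of that paper guarantees the error
$2\epsilon$, although no reported error exceeds $\epsilon$. Part (i) below
explains this for the continuous instances. Part (ii) removes the width from the
bound.

\begin{corollary}\label{cor:var}
Let $p\in\Cl_{2/3}$.
\begin{enumerate}
\item[(i)] The output of Algorithm $B_{1/8}$ has error at most $\epsilon$.
\item[(ii)] If $X$ has finite standard deviation $\sigma$, then
$N\le\lceil\frac12\sqrt{\pi\sigma/\epsilon}\,\rceil$, even on an unbounded
interval.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from \eqref{eq:cell}. For (ii), let
$\omega(x)=\sigma^2+(x-\E[X])^2$. Then
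$T^2\le\int_\R p\,\omega\cdot\int_\R\omega^{-1}=2\pi\sigma$, which is the
inequality of \citet{carlson}. Now apply Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Upper Bounds for Arbitrary Distributions}
We use a variant of the greedy procedure of \citet{takazawa}. It works with
closed intervals, so that two consecutive intervals may share an atom but never
share any length.

\begin{lemma}\label{lem:greedy}
There are $m\ge0$ and points $a=x_0<\dots<x_m\le b$ such that $N\le m+1$ and
each $M_j=[x_{j-1},x_j]$ has $\Delta(M_j)\ge\epsilon$. If $X$ is integer-valued,
then $x_1,\dots,x_m$ are integers.
\end{lemma}
\begin{proof}
By \eqref{eq:cont}, the function $y\mapsto\Delta([x,y])$ is nondecreasing and
right-continuous. It vanishes at $y=x$. As long as
$\Delta([x_{j-1},b])\ge\epsilon$, let $x_j$ be the least $y$ with
$\Delta([x_{j-1},y])\ge\epsilon$. This point is an integer if $X$ is
integer-valued. Since $\Delta(I)\le|I|$, each step advances by at least
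$\epsilon$. The procedure therefore stops at some $m$, with
$\Delta([x_m,b])<\epsilon$.

Put $b_{m+1}=b$, and choose $b_m,\dots,b_1$ in this order. Suppose that
$b_{j+1}\ge x_j$ and $\Delta([x_j,b_{j+1}])<\epsilon$. Since
$\nu((y,x_j))\to0$ as $y\uparrow x_j$, inequality \eqref{eq:cont} provides
$b_j\in(x_{j-1},x_j)$ with $\Delta((b_j,b_{j+1}])<\epsilon$. The minimality of
$x_j$ gives $\Delta([x_{j-1},b_j])<\epsilon$, so the selection can continue. At
the end, $\Delta((a,b_1])<\epsilon$. We have obtained $m+1$ cells with error
below $\epsilon$.
\end{proof}

In the rest of this section, $z_j=\mu_{M_j}$. Since $\Delta(M_j)>0$, we have
$x_{j-1}<z_j<x_j$. All the bounds below are trivial for $m=0$, so we assume
$m\ge1$. Note that a strict inequality $m<\xi$ implies $N\le\lceil\xi\rceil$.

\begin{theorem}\label{thm:free}
For every $X$,
\[
  N\le\max\Bigl\{1,\Bigl\lceil\frac K{\sqrt2}+1-\sqrt2\Bigr\rceil\Bigr\}.
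\]
If $X$ is continuous, then $N\le\lceil K/2\rceil$.
\end{theorem}
\begin{proof}
The two integrals in \eqref{eq:delta} give
\begin{equation}\label{eq:halves}
  (z_j-x_{j-1})\,\nu([x_{j-1},z_j))\ge\epsilon,\qquad
  (x_j-z_j)\,\nu((z_j,x_j])\ge\epsilon.
\end{equation}
The first inequality is strict for $j=1$, because $\nu(\{a\})=0$. For any family
of disjoint intervals $H\subseteq[a,b]$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
  \sum_H\sqrt{|H|\,\nu(H)}\le\sqrt{PW}=K\sqrt\epsilon.
\end{equation}

If $X$ is continuous, apply \eqref{eq:cs} to the $2m$ intervals $(x_{j-1},z_j)$
and $(z_j,x_j)$. Together with \eqref{eq:halves}, this gives $2m<K$.

In general, apply \eqref{eq:cs} to $[a,z_1)$, $(z_m,b]$ and the $m-1$ intervals
$H=(z_j,z_{j+1})$. Each such $H$ contains both $(z_j,x_j]$ and $[x_j,z_{j+1})$,
so
\[
  |H|\,\nu(H)\ge(x_j-z_j)\,\nu((z_j,x_j])+(z_{j+1}-x_j)\,\nu([x_j,z_{j+1}))
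  \ge2\epsilon.
\]
Hence $2+(m-1)\sqrt2<K$, that is, $m<K/\sqrt2+1-\sqrt2$.
\end{proof}

\subsection{Upper Bounds for Piecewise Monotone Distributions}
We say that $p:[a,b]\to[0,\infty]$ has $k$ monotone pieces if $[a,b]$ is the
union of $k$ consecutive closed intervals on each of which $p$ is monotone. A
unimodal density has two monotone pieces.

\begin{theorem}\label{thm:monotone}\leavevmode
\begin{enumerate}
\item[(i)] If $X$ has a density with $k$ monotone pieces, then
$N\le\lceil K/\sqrt8+k/4\rceil$.
\item[(ii)] Let $a,b$ be integers and let $X$ be integer-valued. Put
$\bar p(x)=\Pr(X=\lceil x\rceil)$ on $(a,b]$ and $\bar p(a)=\bar p(a+1)$.
Suppose that $\bar p$ has $k$ monotone pieces, and put $q=\max\bar p$ and
$\lambda=P/W$. If $\rho=(\lambda+q)/\sqrt{32\lambda\epsilon}<1$, then
\[
  N\le\Bigl\lceil\frac{K/\sqrt8+k/4}{1-\rho}\Bigr\rceil.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
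(i) The function $\theta$ in \eqref{eq:tau} has total variation at most $k$. By
\eqref{eq:delta}, Lemma~\ref{lem:osc} applies to each of the $2m$ disjoint
intervals $(x_{j-1},z_j)$ and $(z_j,x_j)$. Their oscillations $\delta$ sum to at
most $k$, so
\[
  2P>\sqrt{8\lambda\epsilon}\,(2m-k/2).
\]
The inequality is strict because either some oscillation is positive or their
sum is $0<k$. It rearranges to $m<K/\sqrt8+k/4$.

(ii) Let $V$ be uniform on $[0,1)$ and independent of $X$. Then $Z=X-V$ has
density $\bar p$ and mass $P$ on $(a,b]$. Define $\tau$ and $\theta$ from
$\bar p$, and let $\bar M_j=(x_{j-1}-1,x_j]\cap(a,b]$. The events
$Z\in\bar M_j$ and $X\in M_j\cap(a,b]$ coincide, and $Z$ has conditional mean
$z_j-\frac12$ on this event. By Jensen's inequality,
\[
  \E[(Z-z_j+\tfrac12)^+\mid X]\ge(X-z_j)^+.
\]
Thus the value of $\Delta(\bar M_j)$ for $Z$ is at least $\epsilon$, and
Lemma~\ref{lem:osc} applies to the two open parts into which $z_j-\frac12$
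divides $\bar M_j$.

The function $\theta$ changes only at integers, and each integer is interior to
at most one $\bar M_j$. The $2m$ oscillations therefore again sum to at most
$k$. The only overlaps among the $\bar M_j$ are the $m-1$ intervals
$(x_j-1,x_j]$ with $1\le j<m$. Each is covered twice and has $\tau$-measure at
most $\lambda+q$. Hence
\[
  2P+m(\lambda+q)>\sqrt{8\lambda\epsilon}\,(2m-k/2),
\]
which rearranges to $(1-\rho)m<K/\sqrt8+k/4$.
\end{proof}

\section{Lower Bounds of the Breakpoints}\label{sec:lower}

We first prove lower bounds that hold for each individual density in
$\Cl_{1/3}$. We then construct distributions that attain the bounds of
Theorem~\ref{thm:free}.

\subsection{Lower Bounds for a Given Density}
For $0\le\kappa\le1/3$, define
\[
  c_\kappa=\sqrt{\frac{2-2\kappa}{1-2\kappa}}-1.
\]
This constant increases from $c_0=\sqrt2-1$ to $c_{1/3}=1$.

\begin{theorem}\label{thm:lower}
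Let $p\in\Cl_\kappa$ with $0\le\kappa\le1/3$. Then, for every $\epsilon>0$,
\[
  \lceil L-c_\kappa\rceil\le N\le\lceil L\rceil.
\]
The constant $c_\kappa$ cannot be decreased, and the uniform density attains the
upper bound for every $\epsilon$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Take a partition with $N$ cells and
error at most $\epsilon$. Its conditional means $\mu_1<\dots<\mu_N$ lie in $J$.
On $[\mu_j,\mu_{j+1}]$, the function $f_{\tilde X}$ is affine and
$0\le f_{\tilde X}-f_X\le\epsilon$. Theorem~\ref{thm:segment} gives
\begin{equation}\label{eq:middle}
  t(\mu_N)-t(\mu_1)\le(N-1)\sqrt{8\epsilon}.
\end{equation}

Let $\beta=1/(1-2\kappa)$. By Lemma~\ref{lem:transfer}, $r^{1/\beta}$ is
positive and concave on $(0,T)$, so $r(u)/r(v)\ge(u/v)^\beta$ for $0<u<v<T$.
Using \eqref{eq:change}, we obtain
\[
  \epsilon\ge\Delta(I_1)=\iint_{a<x<x'<\mu_1}p(x)\,dx\,dx'
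  =\iint_{0<u<v<t(\mu_1)}\frac{r(u)}{r(v)}\,du\,dv
  \ge\frac{t(\mu_1)^2}{2(\beta+1)}.
\]
Thus $t(\mu_1)\le\sqrt{2(\beta+1)\epsilon}$. By reflection, the same bound holds
for $T-t(\mu_N)$. Adding both to \eqref{eq:middle} gives
$L\le N-1+\sqrt{\beta+1}=N+c_\kappa$.

For sharpness, take the whole line and $\epsilon=\Delta(\R)$. Then $N=1$, and
$L^2=T^2/(8\Delta(\R))$ does not change when $p$ is multiplied by a constant.
For $\kappa=0$, the function $e^{-|x|}$ gives $T=4$ and $\Delta(\R)=1$. For
$\kappa=1/\alpha>0$, the function $(1+|x|)^{-\alpha}$ gives $T=4/(\alpha-2)$ and
$\Delta(\R)=1/((\alpha-1)(\alpha-2))$. In both cases $L=N+c_\kappa$. Long
symmetric bounded intervals come arbitrarily close to this equality.

For the uniform density, $\Delta(I)=\frac18(\int_I\sqrt p)^2$ for all $I$. Hence
$T\le N\sqrt{8\epsilon}$, and $N=\lceil L\rceil$.
\end{proof}

The theorem can also be read with the number of cells fixed.

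\begin{corollary}
Under the assumptions of Theorem~\ref{thm:lower}, the infimum $e_n$ of the error
over partitions with $n$ cells satisfies
\[
  \frac{T^2}{8(n+c_\kappa)^2}\le e_n\le\frac{T^2}{8n^2}.
\]
\end{corollary}
\begin{proof}
For the lower bound, apply Theorem~\ref{thm:lower} with $\epsilon$ equal to the
error of a given partition, which is positive. For the upper bound, apply
Theorem~\ref{thm:upper} with $\epsilon=T^2/(8n^2)$.
\end{proof}

For the standard normal distribution on $\R$, the case treated by
\citet{rossi}, we have $T^2=\sqrt{8\pi}$. With $\Phi$ denoting its distribution
function, the points $b_j=\sqrt2\,\Phi^{-1}(j/n)$ give error at most
$\sqrt{\pi/8}\,/n^2$. No partition into $n$ cells has error below
$\sqrt{\pi/8}\,/(n+\sqrt2-1)^2$.

The next theorem shows that no other method of overestimation can save more than
one breakpoint over Algorithm~\ref{alg}.

\begin{theorem}\label{thm:any}
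Let $p\in\Cl_{1/3}$. Every piecewise linear function $\varphi$, continuous or
not, with $0\le\varphi-f_X\le\epsilon$ on $(a,b]$ has at least
$\lceil L\rceil-1$ breakpoints.
\end{theorem}
\begin{proof}
If $\varphi$ has $n$ breakpoints, it has at most $n+1$ pieces. Applying
Theorem~\ref{thm:segment} to each piece gives $T\le(n+1)\sqrt{8\epsilon}$.
\end{proof}

A vertical shift by $\epsilon/2$ gives the same conclusion for the two-sided
requirement $|\varphi-f_X|\le\epsilon/2$, which $f_{\tilde X}-\epsilon/2$
satisfies.

\subsection{Worst Case: Discrete Distributions}
In the next two constructions, the remaining mass $1-P$ is placed to the right
of $b$. The first refines the equally weighted atoms of
\citet[Section 5]{takazawa} by making the two outer atoms
lighter.\footnote{The number of atoms is rounded upward there, whereas the error
estimate that follows requires rounding downward. This affects only the additive
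constants in those lower bounds.}

\begin{theorem}\label{thm:lowdisc}
For all $P\in(0,1]$ and $W,\epsilon>0$, some discrete $X$ has
$N=\max\{1,\lceil K/\sqrt2+1-\sqrt2\rceil\}$.
\end{theorem}
\begin{proof}
Write the claimed value as $m+1$. We may assume $m\ge1$. Then
$d=2+(m-1)\sqrt2<K$, so there is $\epsilon'>\epsilon$ with $d^2\epsilon'<PW$.
Take atoms $y_0<\dots<y_m$ with masses $q_j$, where
\[
  q_0=q_m=\frac Pd,\qquad q_j=\frac{\sqrt2P}{d}\quad(0<j<m),\qquad
  y_j-y_{j-1}=\epsilon'\Bigl(\frac1{q_{j-1}}+\frac1{q_j}\Bigr).
\]
The masses sum to $P$. Also $y_m-y_0=d^2\epsilon'/P<W$, so the atoms fit into
$(a,b]$. By \eqref{eq:delta},
\[
  \Delta([y_{j-1},y_j])=(y_j-y_{j-1})\frac{q_{j-1}q_j}{q_{j-1}+q_j}
  =\epsilon'>\epsilon.
\]
By \eqref{eq:cont}, a cell with error at most $\epsilon$ contains at most one
atom. Thus $N\ge m+1$, and Theorem~\ref{thm:free} gives equality.
\end{proof}

\subsection{Worst Case: Continuous Distributions}

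\begin{theorem}\label{thm:lowcont}
For all $P\in(0,1]$ and $W,\epsilon>0$, some $X$ with a density has
$N=\lceil K/2\rceil$.
\end{theorem}
\begin{proof}
Write $\lceil K/2\rceil=m+1$, and assume $m\ge1$. Then $PW/(4m^2)>\epsilon$.
Divide $(a,b)$ into $m$ open blocks of length $W/m$. At each of the two ends of
each block, spread mass $P/(2m)$ uniformly over a subinterval of length $w$. For
small $w$, every block $H$ satisfies
\[
  \Delta(H)=\frac{P}{2m}\cdot\frac{W/m-w}{2}>\epsilon.
\]
By \eqref{eq:cont}, a partition with error at most $\epsilon$ has a division
point inside every block. Thus $N\ge m+1$, and Theorem~\ref{thm:free} gives
equality.
\end{proof}

\begin{remark}
The estimate $\sqrt{W/(8\epsilon)}$ therefore fails by a factor $\sqrt2$ for
some densities. The density just constructed has $k=2m$ monotone pieces, and
for $K$ close to $2m$ it satisfies $N-K/\sqrt8>(1-1/\sqrt2)k/2$. A term linear
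in $k$ is thus necessary in Theorem~\ref{thm:monotone}(i). The uniform density
shows that the coefficient $1/\sqrt8$ there is optimal.
\end{remark}

\section{Numerical Comparison}\label{sec:num}

Table~\ref{tab:num} applies Theorem~\ref{thm:lower} to the continuous instances
of \citet[Section 6]{takazawa}. The columns ``old'' and $N$ reproduce the bound
$UB_{1/4}$ and the output of Algorithm $B_{\text{exact}}$ reported there; we did
not rerun those experiments. The column ``new'' is the range from
$\lceil L-c_\kappa\rceil$ to $\lceil L\rceil$, with $T$ evaluated from the
published endpoints.

\begin{table}[htb]
\centering\footnotesize
\begin{tabular}{lcc ccc ccc ccc}
\toprule
 & & & \multicolumn{3}{c}{$\epsilon=0.1$} & \multicolumn{3}{c}{$\epsilon=0.05$}
 & \multicolumn{3}{c}{$\epsilon=0.01$}\\
\cmidrule(lr){4-6}\cmidrule(lr){7-9}\cmidrule(lr){10-12}
instance & $\kappa$ & $T$ & old & new & $N$ & old & new & $N$ & old & new & $N$\\
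\midrule
C-N1  & 0    & 2.163 & 4 & 3    & 3 & 6  & 4    & 4 & 13 & 8      & 8\\
C-N2  & 0    & 4.837 & 9 & 5--6 & 6 & 13 & 8    & 8 & 28 & 17--18 & 17\\
C-Exp & 0    & 1.729 & 4 & 2    & 2 & 5  & 3    & 3 & 10 & 6--7   & 7\\
C-Uni & 0    & 1.000 & 2 & 1--2 & 2 & 3  & 2    & 2 & 6  & 4      & 4\\
C-Bet & 0    & 0.821 & 2 & 1    & 1 & 2  & 1--2 & 2 & 5  & 3      & 3\\
C-Gam & 0    & 2.250 & 4 & 3    & 3 & 6  & 4    & 4 & 13 & 8      & 8\\
C-Chi & 0    & 2.867 & 6 & 3--4 & 4 & 8  & 5    & 5 & 16 & 10--11 & 11\\
C-Stu & 1/11 & 2.272 & 5 & 3    & 3 & 6  & 4    & 4 & 13 & 8--9   & 8\\
C-Log & 0    & 2.873 & 6 & 3--4 & 4 & 8  & 5    & 5 & 17 & 10--11 & 11\\
C-Lgn & 1/4  & 2.242 & 5 & 2--3 & 3 & 7  & 3--4 & 4 & 15 & 8      & 8\\
\bottomrule
\end{tabular}
\caption{Precomputed Bounds and Reported Minimum Numbers of Cells}\label{tab:num}
\end{table}

The two new bounds coincide in 18 of the 30 cases, where they determine $N$ from
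a single integral. The upper bound equals the reported minimum in 28 cases.

\section{Conclusions}\label{sec:concl}

For log-concave densities, and more generally when $p^{-1/3}$ is convex, the
integral of $\sqrt p$ determines the minimum number of breakpoints to within one
at every tolerance. An explicit partition achieves the upper estimate. The
coefficient $1/(2\sqrt2)$ observed by \citet{takazawa} is valid for these
densities and, with an additive constant, for all unimodal ones. When only $P$
and $W$ are known, we found the exact worst case of the partition method, with
coefficient $1/2$ for continuous and $1/\sqrt2$ for discrete distributions. We
have not obtained an analogue of Theorem~\ref{thm:lower} for individual discrete
distributions.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Let $\nu(I)>0$, and put
\[
  D_I^-(s)=\int_I(s-x)^+\,d\nu,\qquad D_I^+(s)=\int_I(x-s)^+\,d\nu,\qquad
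  D_I=\min(D_I^-,D_I^+).
\]
Since $\min(s,x)=s-(s-x)^+=x-(x-s)^+$, we have
\[
  \nu(I)\min(s,\mu_I)-\int_I\min(s,x)\,d\nu=D_I(s)\ge0.
\]
The function $D_I^-$ is nondecreasing, $D_I^+$ is nonincreasing, and the two
agree at $\mu_I$. Hence $D_I$ attains its maximum $\Delta(I)$ at $\mu_I\in I$.
It vanishes outside the interior of $I$. If $\nu(I)=0$, put $D_I=0$.

For $s\in(a,b]$, the map $x\mapsto\min(s,x)$ is affine on $(-\infty,a]$ and on
$(b,\infty)$, so these two regions contribute no error. Therefore
$f_{\tilde X}(s)-f_X(s)=\sum_jD_{I_j}(s)$, where at most one term is nonzero.
This proves the first two claims.

Finally, let $I\subseteq I'\subseteq[a,b]$. For $s\in[a,b]$ and either sign,
$0\le D_{I'}^\pm(s)-D_I^\pm(s)\le W\nu(I'\setminus I)$. Taking the minimum over
the two signs and then the maximum over $s$ gives \eqref{eq:cont}.
\end{proof}

\end{document}
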